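# Information Bounds for Maximum Association: A Logarithmic Price for Comparing Projections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A maximum association estimator selects the direction $\alpha$ for which a projection index of $(\alpha^tX,Y)$ is largest. We determine how accurately an index can compare two directions when $Y$ is univariate, the dimension is fixed, and the data are elliptical. The index may be any measurable function of the projected sample. At a distribution with a smooth positive density and finite Fisher information, we obtain a sharp bound that falls short of that information except at the normal. In the worst case over elliptical distributions, every index loses a factor $\log n$ in sample size. For maximizers satisfying a local unimodality condition, the variance is therefore at least $(\nu+2)/\nu$ times the normal-theory variance at the multivariate $t_\nu$, and asymptotically at least $\log n$ times that variance in the worst case. Explicit indices attain both bounds when the center is known and, at the $t_\nu$, also $\nu$ and the scale of $Y$.

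## 1. Introduction

The association between a random vector $X\in\mathbb R^p$ and a response $Y$ can be summarized by the weighting vector

$$\alpha_R=\operatorname*{argmax}_{\|\alpha\|=1}R(\alpha^tX,Y),\tag{1}$$

where the *projection index* $R$ measures bivariate association. Alfons, Croux, and Filzmoser (2017), henceforth ACF, derived influence functions and asymptotic variances for such estimators at elliptical distributions. They found that Kendall's index has efficiency $0.83$ at the normal and beats Pearson's at $t$-distributions with up to 27 degrees of freedom. We ask how much more can be gained by choosing another index.

Earlier work on (1) analyzes given indices. Han (1987) and Sherman (1993) treated Kendall's index, and Jin and Cui (2010) proved asymptotic normality under regularity conditions. Functional and sparse versions are due to Boente and Kudraszow (2020) and Pfeiffer, Alfons, and Filzmoser (2023). Yohai and Zamar (1993) bounded the performance of a whole class of residual-based regression estimators, but with respect to contamination bias.

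To our knowledge, the only efficiency bounds available for (1) are those that hold for all estimators of elliptical shape (Hallin, Oja, and Paindaveine 2006). They allow the rate $n^{-1/2}$ uniformly over elliptical distributions. With known center, the scatter matrix of Tyler (1987) achieves that rate.

We show that comparing projections is subject to stricter bounds, both in the constant and in the rate. These bounds need no smoothness, monotonicity, or equivariance of the index. They carry over to the maximizer under a local unimodality condition, and the best uniform rate is then $\sqrt{(\log n)/n}$.

For a smooth index at a fixed distribution, our constant can be anticipated by applying the Cauchy–Schwarz inequality to formula (20) of ACF, as in the theory of optimal estimating equations (Godambe 1960). Arbitrary indices require a different argument. We construct perturbations of the model that the full sample can detect but that no comparison of two index values can detect. This uses the tensorization of maximal correlation (Witsenhausen 1975). A related phenomenon limits the estimation of correlations under communication constraints (Hadar et al. 2019).

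## 2. Definitions and Basic Properties

Fix $p\ge2$ and $0<\rho<1$. We observe $n$ independent copies of an elliptical vector $(X,Y)$. As in ACF, the center is zero and the scatter matrix has the canonical form $\Sigma_{XX}=I$, $\Sigma_{YY}=1$, $\Sigma_{XY}=(\rho,0,\dots,0)^t$. The true weighting vector is $(1,0,\dots,0)^t$. Put

$$\sigma=\sqrt{1-\rho^2},\qquad b=\rho/\sigma .$$

At the normal, Pearson's index estimates each zero coordinate with asymptotic variance $1/(nb^2)$. We call this the *normal-theory variance*.

An *index* is any measurable real function $R_n$ of $n$ pairs $(u_i,y_i)$. It may be tailored to $n$, to $\rho$, and to the radial distribution. Let $M_n(\theta)$ be its value at the sample of

$$(X_1\cos\theta+X_2\sin\theta,\;Y).$$

Write $e=(Y-\rho X_1)/\sigma$, $r^2=X_1^2+e^2$, and $N^2=r^2+X_2^2$, and let $S$ be the survival function of $r$. If $(X_1,X_2,Y)$ has density $\sigma^{-1}g(N^2)$, polar coordinates give

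$$2\pi\int z^2g(r^2+z^2)\,dz=2\pi\int_{r^2}^\infty\sqrt{t-r^2}\,g(t)\,dt=S(r).\tag{2}$$

Since $-S'(r)=2\pi r\int g(r^2+z^2)\,dz$, we recover the classical formula

$$\omega(r):=E[X_2^2\mid X_1,Y]=-rS(r)/S'(r)$$

(cf. Kelker 1970). Define the *projection information*

$$J=E\left[\frac{e^2}{\omega(r)}\right]=\frac12E\left[\frac{-rS'(r)}{S(r)}\right].\tag{3}$$

At the normal, $J=1$. At the $t_\nu$, we have $S(r)=(1+r^2/\nu)^{-\nu/2}$, so that $\omega(r)=1+r^2/\nu$ and $J=\nu/(\nu+2)$.

## 3. Bounds for Arbitrary Projection Indices

A grid search for (1) keeps the better of two directions according to their index values. We bound the probability that the direction closer to the truth wins. Fix $0\le a_1<a_2$, let $\tau=(a_1+a_2)/2$, and let $\Phi$ be the standard normal distribution function. All proofs are in the Appendix.

**Theorem 1.** Suppose that $g$ is positive and continuously differentiable on $(0,\infty)$ and that $E[\{N^2g'(N^2)/g(N^2)\}^2]<\infty$. Let $\delta=n^{-1/2}$. For every sequence of indices,

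$$\limsup_{n\to\infty}P\{M_n(a_1\delta)>M_n(a_2\delta)\}\le\Phi(\tau b\sqrt J).\tag{4}$$

The right-hand side is the supremum of the left-hand side over all such sequences. Moreover, $b^2J$ is strictly smaller than the Fisher information for rotating the weighting vector, unless the distribution is normal.

Since $J\to0$ as $\nu\to0$, the scale $n^{-1/2}$ cannot hold uniformly. The next result identifies the scale that replaces it.

**Theorem 2.** Let the $n$th sample come from the multivariate $t$-distribution with $1/n$ degrees of freedom, and let $\delta=\sqrt{(\log n)/n}$. For every sequence of indices,

$$\limsup_{n\to\infty}P\{M_n(a_1\delta)>M_n(a_2\delta)\}\le\Phi(\tau b).\tag{5}$$

The two projected samples together determine the sample of $(X_1,X_2,Y)$. In the setting of Theorem 2, Tyler's estimator could therefore pick the better direction from them with probability tending to one. The loss comes from reducing each projection to a number and comparing the two numbers.

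Both theorems also apply when $Y$ is multivariate and its true weighting vector $\beta$ is supplied, because $(X,\beta^tY)$ is again elliptical.

## 4. Asymptotic Variances

To pass from comparisons to an estimator $\hat\alpha$, we require that the criterion decrease away from the estimate at scale $\delta$:

**(U)** For all $0<a<a_1<a_2$ and both choices of sign,

$$P\{\pm\hat\alpha_2\le a\delta,\ M_n(\pm a_1\delta)\le M_n(\pm a_2\delta)\}\to0.$$

For $p=2$, condition (U) holds if $M_n$ is strictly unimodal on $[-\pi/2,\pi/2]$ with mode at $\hat\alpha$. For any $p$, it holds if there are $c_n>0$ such that, for each fixed $a$,

$$M_n(a\delta)-M_n(0)=c_n\{a\hat\alpha_2/\delta-a^2/2+o_P(1)\}.\tag{6}$$

Expansions like (6) are the usual route to asymptotic normality, including for discontinuous criteria such as Kendall's (Sherman 1993).

**Corollary 1.** Assume (U) and let $a>0$. In the setting of Theorem 1,

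$$\limsup_{n\to\infty}P(|\hat\alpha_2|\le a\delta)\le2\Phi(ab\sqrt J)-1.$$

In the setting of Theorem 2, the bound is $2\Phi(ab)-1$. In particular, a centered normal limit of $\hat\alpha_2/\delta$ has variance at least $1/(b^2J)$ in the first case and $1/b^2$ in the second.

We now construct indices that attain these bounds at the $t_\nu$ and in the worst case. For $\nu\ge0$, put $(\tilde u_i,v_i)=(u_i,y_i)/\sqrt{\nu+y_i^2}$. Solve

$$\sum_{i=1}^n\chi\left(\frac{\tilde u_i-mv_i}{s},v_i\right)=0\tag{7}$$

for $m\in\mathbb R$ and $s>0$. The index is $m/\sqrt{m^2+s^2}$, or zero if (7) is undefined or has no unique solution. We write $R^{(\nu)}$ for the choice

$$\chi(x,v)=\left(v\arctan x,\ \tfrac12\log(1+x^2)-c_\nu\right),$$

where $c_\nu$ is the mean of $\frac12\log(1+x^2)$ under the density proportional to $(1+x^2)^{-(\nu+2)/2}$. In particular, $c_0=\log2$. This is a convex regression and scale problem of the type in Huber (1981). For $\nu=0$, it is a self-consistent version of the complex geometric mean of Akaoka, Okamura, and Otobe (2021).

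We write $R^{T}$ for the choice $\nu=0$ and

$$\chi(x,v)=\left(\frac{vx}{1+x^2},\ \frac{x^2}{1+x^2}-\frac12\right).$$

Then (7) is the Cauchy likelihood equation for the ratios $u_i/y_i$, and $R^T$ is the correlation derived from Tyler's bivariate scatter matrix.

**Theorem 3.** Let $\hat\alpha$ be a global maximizer of the index over the unit sphere, and let $\hat\theta=(\hat\alpha_2,\dots,\hat\alpha_p)^t$.

(a) At the centered $t_\nu$ with $\nu>0$ and $\Sigma_{YY}=1$, the index $R^{(\nu)}$ gives

$$\sqrt n\,\hat\theta\to_d N\left(0,\frac{\nu+2}{\nu b^2}I\right).$$

(b) For $R^{(0)}$ and $R^T$, the law of the criterion is the same at all centered elliptical distributions with the given scatter matrix and no atom at zero. Uniformly over these distributions,

$$\sqrt{n/\log n}\;\hat\theta\to_d N(0,cI/b^2),$$

with $c=1$ for $R^{(0)}$ and $c=2$ for $R^T$.

Condition (U) holds in all these cases.

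Thus, with known center, the minimax variance under (U) is asymptotically $\log n$ times the normal-theory variance.

The same rate is attainable under the axioms (i)–(iii) of ACF, which require symmetry, location-scale equivariance, and values in $[-1,1]$. Apply $R^T$ to the differences of $\lfloor n/2\rfloor$ disjoint pairs of observations. These are independent, centered, and elliptical, so part (b) holds with $c=4$ and unknown center.

## 5. Example

We take $p=5$, as in the simulations of ACF. The table gives asymptotic variances at the $t_\nu$ as multiples of the normal-theory variance. The entries for Pearson's index and the two full scatter matrices are classical (Tyler 1983, 1987; Taskinen et al. 2006).

| Method | Factor | $\nu=1$ | $\nu=2$ | $\nu=5$ | $\nu=10$ |
|---|---|---|---|---|---|
| Pearson's index | $(\nu-2)/(\nu-4)$, $\nu>4$ | – | – | 3.00 | 1.33 |
| Best index under (U) | $(\nu+2)/\nu$ | 3.00 | 2.00 | 1.40 | 1.20 |
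| Full Tyler matrix | $(p+3)/(p+1)$ | 1.33 | 1.33 | 1.33 | 1.33 |
| Maximum likelihood | $(\nu+p+3)/(\nu+p+1)$ | 1.29 | 1.25 | 1.18 | 1.13 |

For Kendall's index, the variance formula of ACF gives the factor

$$4\pi^2E\left[\omega(r)f_{X_1}(X_1)^2\{2F_{Y|X_1}(Y\mid X_1)-1\}^2\right],$$

which equals $(8\pi^2+60)/45\approx3.09$ at $\nu=2$. A better index reduces this to 2, and under (U) no index goes lower. Whenever $\nu<p+1$, the full Tyler matrix beats every index satisfying (U).

## 6. Conclusions

Comparing two directions through a bivariate index uses, asymptotically, only the part of the score that is linear in the displacement between the projections. This costs nothing at the normal, a constant factor at other regular elliptical distributions, and a factor $\log n$ in the worst case.

Theorems 1 and 2 hold for all indices, but we claim no bound for a global maximizer that violates (U). The indices $R^{(\nu)}$ treat the two variables asymmetrically, and their score $\chi$ grows logarithmically. The best constants among symmetric indices with bounded influence are not determined here.

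## Appendix: Proofs

Throughout, $\langle x\rangle=\sqrt{1+x^2}$, and $C$ denotes constants that do not depend on $n$.

### A.1. Perturbations That Comparisons Cannot Detect

For a sample of triples $(u_i,u_i',y_i)$, let $\mathcal E$ be the event that $R_n((u_i,y_i)_i)>R_n((u_i',y_i)_i)$. Write $P_f$ for the law of an independent sample from a density $f$.

**Lemma 1.** Let $f$ be a probability density on $\mathbb R^3$, let $B_k$ be countably many rectangles in the $(u,u')$-plane, and let $0<\lambda\le1$. Suppose that measurable functions $c_k(y)\ge0$ and $A_k(u,u',y)$ satisfy

$$\sum_kc_k1_{B_k}\le f,\qquad |A_k|\le\lambda c_k1_{B_k},\qquad\int A_k\,du=\int A_k\,du'=0.$$

Then $\tilde f=f+\sum_kA_k$ is a probability density, and for every $n$ and $R_n$,

$$P_{\tilde f}(\mathcal E)\le P_f(\mathcal E)+3\lambda^{2/3}.$$

*Proof.* Regard $f$ as a mixture of the components $c_k1_{B_k}$ and a remainder. Replacing each $c_k1_{B_k}$ by $c_k1_{B_k}+A_k$ gives $\tilde f$. Condition on the component labels, on all $y_i$, and on the observations drawn from the remainder. These have the same joint law in both models. Denote the two conditional laws by $P$ and $\tilde P$.

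Under $P$, the other pairs $(u_i,u_i')$ are independent and uniform on rectangles. Under $\tilde P$, they are independent with the same marginals, and each has density within $\lambda$ of 1 relative to the uniform law. The conditional expectation operator of such a pair fixes constants, preserves mean zero, and has $L^2$ norm at most $\lambda$ on mean-zero functions. The tensor product of these operators has the same three properties. Hence

$$\tilde P(G\cap G')\le P(G)P(G')+\lambda\sqrt{P(G)}\tag{8}$$

whenever $G$ depends only on the $u_i$ and $G'$ only on the $u_i'$.

Let $F$ and $F'$ be the two index values, which are independent under $P$. Using quantiles of $F$, partition the line into at most $2m$ sets $I$, each a point or an open interval with $P(F\in I)\le1/m$. Then

$$\{F>F'\}\subset\bigcup_I\{F\in I,\ F'<\sup I\}.$$

The union exceeds $\{F>F'\}$ only where $F$ and $F'$ lie in the same open interval. That event has $P$-probability at most $1/m$. By (8) and Cauchy–Schwarz,

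$$\tilde P(F>F')\le P(F>F')+1/m+\lambda\sqrt{2m}.$$

Take $m=\lceil\lambda^{-2/3}\rceil$ and remove the conditioning. ∎

We next choose coordinates adapted to the two directions. For an angle $\theta$, let $x=X_1\cos\theta+X_2\sin\theta$ and $z=-X_1\sin\theta+X_2\cos\theta$. Then $(x,z,Y)$ has density

$$f_\theta(x,z,y)=\sigma^{-1}g\left(x^2+z^2+(y-\rho x\cos\theta+\rho z\sin\theta)^2/\sigma^2\right).$$

Take $\theta=\tau\delta$ and $h=(a_2-a_1)\delta/2$. The projections being compared are

$$u=x\cos h-z\sin h,\qquad u'=x\cos h+z\sin h,$$

so the probability in (4) and (5) is $P_{f_{\tau\delta}}(\mathcal E)$.

From now on, $e=(y-\rho x)/\sigma$, $r^2=x^2+e^2$, and $N^2=r^2+z^2$. The score of $f_\theta$ at zero is

$$\ell=be\,\partial_zf_0/f_0.\tag{9}$$

Put $\varepsilon=\tan h$, which we may assume is at most 1, and define

$$D=\partial_z^2-\varepsilon^2\partial_x^2,\qquad f_*(N)=\min_{N/8\le t\le8N}\sigma^{-1}g(t^2).$$

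Derivatives are taken at fixed $y$.

**Lemma 2.** There are $\lambda_0,C>0$, depending only on $\rho$, with the following property. Suppose that $K$ is smooth on $\mathbb R^3\setminus\{0\}$, that $0<\lambda\le\lambda_0$, and that

$$\varepsilon^i|\partial_x^i\partial_z^jK|\le\lambda N^{2-i-j}f_*(N)\qquad(i+j\le2).\tag{10}$$

Then $\tilde f=f_0+DK$ is a probability density and $P_{\tilde f}(\mathcal E)\le\frac12+C\lambda^{2/3}$.

*Proof.* The reflection $z\mapsto-z$ preserves $f_0$ and exchanges $u$ and $u'$, so $P_{f_0}(\mathcal E)\le1/2$.

Rescale $u,u'$ to $t=x/\varepsilon-z$ and $t'=x/\varepsilon+z$. The Jacobian is constant, and

$$2\partial_t=\varepsilon\partial_x-\partial_z,\qquad2\partial_{t'}=\varepsilon\partial_x+\partial_z,\qquad D=-4\partial_t\partial_{t'}.$$

The derivatives of $N$ of order $j=1,2$ in $(t,t')$ are $O(N^{1-j})$, uniformly in $\varepsilon$.

Choose smooth partitions of unity $\sum_{l\in\mathbb Z}\eta_0(2^{-l}N)=1$ and $\sum_{m\in\mathbb Z}\eta_1(t-m)=1$, with $\eta_0$ supported in $[1/2,2]$ and $\eta_1$ in $(-1,1)$. Let $d_l=c2^l$, with $c$ so small that, at fixed $y$, $N$ varies by at most $2^{l-2}$ on a square of side $2d_l$. For $k=(l,m,m')$, set

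$$A_k=D\left\{K\,\eta_0(2^{-l}N)\,\eta_1(t/d_l-m)\,\eta_1(t'/d_l-m')\right\}.$$

These functions sum to $DK$. Each is supported in an open square $B_k$ of side $2d_l$. Being a mixed derivative, it integrates to zero in $t$ and in $t'$.

Let $\mu_l$ be the minimum of $f_0$ on $2^{l-2}\le N\le2^{l+2}$. By (10) and the product rule, $|A_k|\le C\lambda\mu_l$. Put $c_k(y)=\mu_l/20$ if $B_k\times\{y\}$ meets $\{2^{l-1}\le N\le2^{l+1}\}$, and $c_k(y)=0$ otherwise.

If $c_k(y)>0$, then $2^{l-2}\le N\le2^{l+2}$ throughout $B_k\times\{y\}$. A point lies in such squares for at most five values of $l$, and in at most four squares for each $l$. Hence $\sum_kc_k1_{B_k}\le f_0$, and Lemma 1 applies with $20C\lambda$ in place of $\lambda$. ∎

We also use a form of the Neyman–Pearson bound.

**Lemma 3.** Suppose that $\limsup P_{\tilde f}(\mathcal E)\le1/2$, and that $\Lambda=dP_{f_{\tau\delta}}/dP_{\tilde f}$ satisfies $\log\Lambda\to_dN(-d^2/2,d^2)$ under $P_{\tilde f}$, with $d>0$. Then $\limsup P_{f_{\tau\delta}}(\mathcal E)\le\Phi(d)$.

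*Proof.* For $c=\exp(-d^2/2)$,

$$P_{f_{\tau\delta}}(\mathcal E)-cP_{\tilde f}(\mathcal E)\le1-E_{\tilde f}\min(\Lambda,c)\to\Phi(d)-c/2.\qquad∎$$

### A.2. Proof of Theorem 1

Norms and expectations refer to $f_0$. The Fisher information of $f_\theta$ is finite and constant in $\theta$, so the family is differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6).

*The bound.* Take $k$ smooth with compact support in $\{r>0\}$, and let $K=\tau\delta k$. Then (10) holds with $\lambda=O(\delta)$, and

$$\tilde f/f_0=1+\tau\delta\,k_{zz}/f_0+O(\delta^3)$$

uniformly. Local asymptotic normality of both sequences at $f_0$, together with Le Cam's third lemma, gives the hypothesis of Lemma 3 with

$$d=\tau\|\ell-k_{zz}/f_0\|.$$

It remains to minimize over $k$. A function in $L^2(f_0)$ is orthogonal to all $k_{zz}/f_0$ exactly when its second distributional derivative in $z$ vanishes on $\{r>0\}$, that is, when it has the form $\phi_0(x,y)+z\phi_1(x,y)$. By (9), symmetry, and integration by parts,

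$$E[\ell\mid x,y]=0,\qquad E[z\ell\mid x,y]=-be.$$

The projection of $\ell$ onto these functions is therefore $-bez/\omega(r)$, with squared norm $b^2J$. Thus $\inf_kd=\tau b\sqrt J$, which proves (4).

Equality $b^2J=\|\ell\|^2$ requires $\ell=2bez\,g'(N^2)/g(N^2)$ to be linear in $z$. Then $g'/g$ is constant and the distribution is normal.

*Sharpness.* Take $R_n=\sum_i\psi(u_i,y_i)$, with $\psi$ smooth and compactly supported. The variable

$$\Delta_h=\frac{\psi(u,y)-\psi(u',y)}{2\sin h}$$

has mean zero under $f_0$ and tends pointwise to $-z\psi_x(x,y)$. Integrating the derivative along the rotation gives

$$\|\Delta_h\|^2\le\frac{h^2}{\sin^2h}\sup_{|\theta|\le h}E_{f_\theta}[z^2\psi_x^2].$$

Under $f_\theta$, the variable $z$ is a linear function of $(x,y)$ with coefficients $O(\theta)$, plus $1+o(1)$ times a standardized residual. Identity (2) applies to this residual, and $S$ is bounded and continuous. The right-hand side therefore tends to $E[z^2\psi_x^2]$, so $\Delta_h\to-z\psi_x$ in $L^2(f_0)$. Le Cam's third lemma gives

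$$P_{f_{\tau\delta}}(\mathcal E)\to\Phi\left(\tau b\,\frac{E[e\psi_x]}{\sqrt{E[\omega\psi_x^2]}}\right).$$

By (2), $E[\omega\phi^2]=(2\pi\sigma)^{-1}\int S(r)\phi^2\,dx\,dy$ for functions $\phi(x,y)$. The derivatives $\psi_x$ are dense in $L^2(dx\,dy)$. Since $0<S\le1$, they are also dense in this weighted space. Letting $\psi_x\to e/\omega$ makes the ratio tend to $\sqrt J$. ∎

### A.3. Proof of Theorem 2

Let $\nu=1/n$. A common rescaling of the variables can be absorbed in $R_n$, so we may take $f_0\propto(1+N^2)^{-(\nu+3)/2}$. Direct differentiation shows that, uniformly in $n$ and in the point,

$$f_*\ge f_0/C,\qquad|\ell|\le C,\qquad f_\theta/f_0=1+\theta\ell+O(\theta^2).\tag{11}$$

Write $w(N)=N^3f_0$ and $A=|Nw'/w|+|N^2w''/w|$. Since $Nw'/w=(3-\nu N^2)/(1+N^2)$, we have $A\le C\{\nu+(1+N^2)^{-1}\}$. Also $E(1+N^2)^{-1}=\nu/(\nu+3)$. Hence $A\le C$ and $EA^2\le C/n$.

*Construction.* Set

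$$\zeta=z/r,\qquad T=\sqrt n/(\log n)^2,\qquad L=\log T.$$

Then $\delta T\to0$ and $2L/\log n\to1$. By spherical symmetry, $\zeta$ has density $\frac12\langle\zeta\rangle^{-3}$ and is independent of $e/r$, and $E(e/r)^2=1/2$.

Let $\eta$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Define

$$\phi(\zeta)=\left(\frac\zeta{\langle\zeta\rangle}-\frac{\operatorname{arsinh}\zeta}L\right)\eta(\zeta/T),\qquad k=b\,w(N)\frac e{r^2}\phi(\zeta),\qquad K=\tau\delta k.$$

The function $k$ vanishes in a cone around the $z$-axis, so it is smooth away from the origin. We have $|\phi^{(j)}(\zeta)|\le C\langle\zeta\rangle^{-j}$ for $j\le2$. On $T\le|\zeta|\le2T$, the two terms in parentheses cancel up to $O(1/L)$, so there $|\phi''|\le C/(LT^2)$.

Using $N=r\langle\zeta\rangle$, the chain rule gives $|\partial_x^i\partial_z^jk|\le Cw\,r^{-1-i}N^{-j}$ for $i+j\le2$. Consequently,

$$\varepsilon^i|\partial_x^i\partial_z^jK|\le C(\delta\langle\zeta\rangle)^{1+i}N^{2-i-j}f_0\,1_{\{|\zeta|\le2T\}}.\tag{12}$$

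Lemma 2 applies with $\lambda=O(\delta T)\to0$. Thus $\limsup P_{\tilde f}(\mathcal E)\le1/2$. By (12), also $\tilde f/f_0\to1$ uniformly.

*Distance from the model.* Separating the terms in which $w$ is differentiated gives

$$\ell=-3b\frac er\frac\zeta{\langle\zeta\rangle^2}+O(A),\qquad\frac{k_{zz}}{f_0}=b\frac er\langle\zeta\rangle^3\phi''(\zeta)+O(AT).$$

For $|\zeta|\le T$, we have $\langle\zeta\rangle^3\phi''(\zeta)=-3\zeta/\langle\zeta\rangle^2+\zeta/L$. Using (12) for the term $\varepsilon^2k_{xx}$, we obtain

$$\frac{Dk}{f_0}-\ell=\frac bL\,\frac er\,\zeta\,1_{\{|\zeta|\le T\}}+O\left(\frac TL1_{\{T<|\zeta|\le2T\}}+\frac1T+AT+\delta^2\langle\zeta\rangle^31_{\{|\zeta|\le2T\}}\right).$$

The four error terms have squared norms $O(L^{-2})$, $O(T^{-2})$, $O(T^2/n)$, and $O(\delta^4T^4)$. Each is $o(1/L)$. Since $E[\zeta^2;|\zeta|\le T]=L+O(1)$,

$$\|Dk/f_0-\ell\|^2=\frac{b^2+o(1)}{2L}=\frac{b^2+o(1)}{\log n}.\tag{13}$$

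Let $\xi=f_{\tau\delta}/\tilde f-1$. By (11), (13), and $n\delta^4\to0$,

$$E_{\tilde f}\,\xi=0,\qquad\sup|\xi|\to0,\qquad nE_{\tilde f}\,\xi^2\to\tau^2b^2.$$

Expanding $\sum_i\log(1+\xi_i)$ to second order and applying Lindeberg's theorem gives the hypothesis of Lemma 3 with $d=\tau b$. ∎

### A.4. Proof of Corollary 1

By (U), for $a<a_1<a_2$,

$$P(\hat\alpha_2\le a\delta)\le P\{M_n(a_1\delta)>M_n(a_2\delta)\}+o(1).$$

Apply (4) or (5) and let $a_1,a_2\downarrow a$. The symmetry $X_2\mapsto-X_2$ extends both theorems to negative angles, so the same bound holds for $P(\hat\alpha_2\ge-a\delta)$. The two probabilities sum to $1+P(|\hat\alpha_2|\le a\delta)$. ∎

### A.5. Proof of Theorem 3

In part (a), let $\delta=n^{-1/2}$. In part (b), let $\nu=0$ and $\delta=\sqrt{(\log n)/n}$. Write $\mathbb P_n$ for the empirical mean and $P$ for its expectation.

We use two standard facts about a measurable VC-subgraph class with square-integrable envelope $F$. It is Donsker, and

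$$E\sup_\phi|(\mathbb P_n-P)\phi|\le C\sqrt{PF^2/n},\tag{14}$$

where $C$ depends only on the VC index (van der Vaart and Wellner 1996, Section 2.6 and Theorem 2.14.1). A fixed function with finitely many monotone pieces, composed with linear forms, gives a VC-subgraph class. Adding or multiplying by a fixed function preserves this property. We apply these facts term by term.

*Step 1: Reduction.* Put

$$V=\frac Y{\sqrt{\nu+Y^2}},\qquad W=\frac{((X_1-\rho Y)/\sigma,\,X_2,\dots,X_p)^t}{\sqrt{\nu+Y^2}}.$$

Then $W$ is independent of $V$ and has density proportional to $(1+\|W\|^2)^{-(\nu+p+1)/2}$. For $\nu=0$, this holds at every distribution in part (b), with $V$ a fair sign. For a unit vector $\alpha$,

$$\frac{\alpha^tX}{\sqrt{\nu+Y^2}}=m_\alpha V+s_\alpha\gamma_\alpha^tW,$$

where $m_\alpha=\rho\alpha_1$, $s_\alpha=\sqrt{1-m_\alpha^2}$, and $\gamma_\alpha=(\sigma\alpha_1,\alpha_2,\dots,\alpha_p)^t/s_\alpha$ is a unit vector. The criterion depends only on the sample of $(V,W)$, which proves the distribution-free assertion.

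*Step 2: Expansion of the index.* For $R^{(\nu)}$, the solutions of (7) are the stationary points of

$$s\sum_iH\left(\frac{\tilde u_i-mv_i}s\right)+nc_\nu s,\qquad H(x)=x\arctan x-\tfrac12\log(1+x^2).$$

This function is strictly convex when $(\tilde u_i)$ and $(v_i)$ are linearly independent. For $R^T$, the solution is unique when fewer than half of the ratios coincide (Copas 1975). For $n>2p$, these conditions hold almost surely for all $\alpha$ simultaneously. It therefore suffices to find one solution.

Write $m=m_\alpha+s_\alpha\xi_1$ and $s=s_\alpha\xi_2$. Equation (7) becomes

$$\mathbb P_n\,\chi\left((\gamma_\alpha^tW-\xi_1V)/\xi_2,\,V\right)=0.$$

At $\xi=(0,1)$, the population version vanishes and has Jacobian $-\beta I$. For $R^T$, $\beta=1/4$. For $R^{(\nu)}$,

$$\beta=E\frac{V^2}{1+W_1^2}=E\frac{W_1^2}{1+W_1^2}=\frac1{\nu+2}.\tag{15}$$

The first three $\xi$-derivatives of the summand are bounded near $(0,1)$. At $(0,1)$, the summand and its first two derivatives form Donsker classes indexed by $\alpha$.

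The contraction mapping theorem now gives a solution $\xi=(0,1)+O_P(n^{-1/2})$, uniformly in $\alpha$. Expanding it, and then $m/\sqrt{m^2+s^2}$, shows that the index equals

$$\hat R(\alpha)=\rho\alpha_1+\beta^{-1}s_\alpha^2\,\mathbb P_n\left[(s_\alpha\chi_1-m_\alpha\chi_2)(\gamma_\alpha^tW,V)\right]+r_n(\alpha).\tag{16}$$

Up to a uniform $O_P(n^{-3/2})$, the remainder $r_n(\alpha)$ is a quadratic form in the centered empirical means of the summand and its first derivatives, with coefficients continuous in $\alpha$. Hence $\sup|r_n|=O_P(1/n)$. By asymptotic equicontinuity, $r_n$ varies by $o_P(1/n)$ on any shrinking neighborhood of the true direction.

*Step 3: Rate.* By (16), $1-\hat\alpha_1=O_P(n^{-1/2})$, so $\|\hat\theta\|=O_P(n^{-1/4})$. Parametrize $\alpha=(\sqrt{1-\|\theta\|^2},\theta^t)^t$, and put

$$\Psi=\beta^{-1}\sigma^2(\sigma\chi_1-\rho\chi_2),\qquad G_\theta=\Psi(\gamma_\alpha^tW,V)-\Psi(W_1,V).$$

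Then $PG_\theta=0$, and uniformly for $\|\theta\|\le1/2$,

$$\hat R(\theta)-\hat R(0)=\rho\left(\sqrt{1-\|\theta\|^2}-1\right)+\mathbb P_nG_\theta+O_P(\|\theta\|^2n^{-1/2})+r_n(\theta)-r_n(0).\tag{17}$$

Let $Z=(W_2,\dots,W_p)^t/\langle W_1\rangle$. This vector is spherical and independent of $(W_1,V)$. Each coordinate has density proportional to $\langle z\rangle^{-\nu-3}$, so $P(\|Z\|>t)\le Ct^{-2-\nu}$. Furthermore,

$$\gamma_\alpha^tW-W_1=\langle W_1\rangle\theta^tZ/\sigma+a_\theta W_1+O(\|\theta\|^3\langle W_1\rangle\|Z\|),\tag{18}$$

with deterministic $a_\theta=O(\|\theta\|^2)$.

For $j=1,2,3$, both components of $\chi$ have $j$th $x$-derivative $O(\langle x\rangle^{-j})$. Treating $|d|\le1/2$ and $|d|>1/2$ separately gives

$$\|\chi(x+\langle x\rangle d,v)-\chi(x,v)\|\le C(1+\log\langle x\rangle)\log(1+|d|).$$

For $\|\theta\|\le\Delta$, both terms of $G_\theta$ therefore have the envelope

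$$F_\Delta=C(1+\log\langle W_1\rangle)\log\{1+\Delta(1+\|Z\|)\}.$$

Its second moment is $O(\Delta^2)$ if $\nu>0$ and $O(\Delta^2\log(1/\Delta))$ if $\nu=0$. In both cases, (14) gives

$$E\sup_{\|\theta\|\le\Delta}|\mathbb P_nG_\theta|\le C\Delta\delta\qquad(\delta\le\Delta\le1/2).$$

By (17), $\mathbb P_nG_{\hat\theta}\ge\rho\|\hat\theta\|^2/2-O_P(1/n)$. Markov's inequality on the shells $2^{j-1}\delta<\|\theta\|\le2^j\delta$ gives summable bounds $C2^{-j}$. Hence $\hat\theta=O_P(\delta)$.

*Step 4: Local expansion.* Fix $B$, restrict to $\|\theta\|\le B\delta$, and again let $T=\sqrt n/(\log n)^2$. The quantity $E[F_{B\delta}^2;\|Z\|>T]$ is $o(\delta^2)$ if $\nu>0$ and $O(\delta^2\log\log n)$ if $\nu=0$. Both are $o(n\delta^4)$. By (14), the region $\|Z\|>T$ contributes $o_P(\delta^2)$ to $(\mathbb P_n-P)G_\theta$, uniformly in $\theta$.

On $\|Z\|\le T$, Taylor's formula, (18), and $\delta T\to0$ give

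$$G_\theta=\langle W_1\rangle\Psi_x\frac{\theta^tZ}\sigma+a_\theta W_1\Psi_x+\langle W_1\rangle^2\Psi_{xx}\frac{(\theta^tZ)^2}{2\sigma^2}+O\left(\delta^3(1+\|Z\|)^3\right),$$

with derivatives evaluated at $(W_1,V)$. On this region, the second and third terms are linear combinations, with coefficients $O(\delta^2)$, of finitely many functions of variance $O(T^2)$. Their centered empirical means are $O_P(\delta^2T/\sqrt n)$. The last term contributes $O_P(\delta^3T)$. All of these are $o_P(\delta^2)$.

Consequently, uniformly for bounded $a\in\mathbb R^{p-1}$,

$$\delta^{-2}\{\hat R(\delta a)-\hat R(0)\}=-\frac\rho2\|a\|^2+\frac{a^tU_n}\sigma+o_P(1),$$

where $U_n=\delta^{-1}\mathbb P_n[\langle W_1\rangle\Psi_xZ1_{\{\|Z\|\le T\}}]$.

The summands of $U_n$ are centered and bounded by $CT=o(n\delta)$. Also, $E[Z_1^2;\|Z\|\le T]$ tends to $1/\nu$ if $\nu>0$ and equals $\log T+O(1)$ if $\nu=0$. Put $\kappa=E[\langle W_1\rangle^2\Psi_x^2]$. By Lindeberg's theorem, $U_n$ is asymptotically normal with covariance $\kappa I/\nu$ in part (a) and $\kappa I/2$ in part (b). The expansion and Step 3 then give

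$$\hat\theta/\delta=U_n/(\rho\sigma)+o_P(1),$$

from which (6) and (U) follow.

It remains to compute $\kappa$. For $R^{(\nu)}$,

$$\Psi_x=(\nu+2)\sigma^2\,\frac{\sigma v-\rho x}{1+x^2},$$

so (15) gives $\kappa=(\nu+2)\sigma^4$. For $R^T$, write $W_1=\tan\varphi$ with $\varphi$ uniform on $(-\pi/2,\pi/2)$. Then

$$\langle W_1\rangle\Psi_x=4\sigma^2\cos\varphi\,(\sigma V\cos2\varphi-\rho\sin2\varphi),$$

so $\kappa=4\sigma^4$. Dividing the limiting covariance of $U_n$ by $\rho^2\sigma^2$ gives the three stated variances. ∎
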